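\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}

\newcommand{\setb}{{\{0,1\}}}
\newcommand{\vc}[1]{d({#1})}
\newcommand{\pr}[2]{{#1}\mathord{|}_{#2}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\F}{\mathbb{F}}

\title{A Short Proof of the VC-Dimension Bound\\ for Similarity Hypothesis Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier $h:X\to\setb$ also classifies pairs of points, according to whether their labels agree. In this way a hypothesis space $\cH$ gives rise to a \emph{similarity hypothesis space} $\cH^{(s)}$. Herbster, Rubenstein and Townsend proved that the VC-dimensions of the two spaces satisfy $\vc{\cH}-1\le\vc{\cH^{(s)}}\le 4.55\,\vc{\cH}$. We prove the upper bound from the definitions by a single dimension count over $\F_2$, which also lowers the constant to $4.5$. A separate example shows that the constant cannot be lowered to $2$, contrary to their conjecture.
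\end{abstract}

\section{Introduction}
Suppose that a learner must sort objects into two classes. A teacher might name the class of each training object, or might only show the objects two at a time and say whether they belong together. It is natural to ask how many more examples the second kind of teaching requires. The number of examples needed to learn a hypothesis space is governed by its \emph{VC-dimension}~\cite{VC71,BEHW89}, so the question is how much this dimension can change in passing from class labels to similarity labels.

Herbster, Rubenstein and Townsend~\cite[Theorem~1]{HRT15} showed that it falls by at most one and grows by a factor of at most $4.55$. In this note we give a short proof of their result, stated as Theorem~\ref{thm:vcdim} with the factor $4.5$. The idea is that, modulo~$2$, a similarity label is an affine function of two class labels. The $2^M$ labellings of $M$ shattered pairs therefore give $2^M$ linearly independent polynomials whose monomials use at most one point of each pair, and it remains only to count monomials.

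\subsection*{Related work}
The only earlier proof that we know is the one in~\cite{HRT15}. It compares the labellings of the pairs with those of their endpoints and bounds the latter by Sauer's lemma~\cite{VC71,Sau72,She72}. It then quotes an estimate for binomial sums in terms of the binary entropy $H$, and finishes with the numerical fact that $H(0.11)=0.4999\ldots<1/2$. The same estimate remains in use for related operations, such as symmetric difference~\cite[Lemma~A.5]{CM26}. Our proof works on the pairs directly and invokes neither Sauer's lemma nor entropy. Its only numerical input is $6^2<(3/2)^9$.

Two of its devices are borrowed. Using a missing labelling to lower the degree of a monomial comes from the linear-algebraic proofs of Sauer's lemma~\cite{BF92,Gur97,Smo97}; Dvir and Moran~\cite[Lemma~1.3]{DM18} use it over $\F_2$ in their study of sumsets. Completing a partial binomial sum with geometric weights is the usual device behind Chernoff bounds. Both steps are carried out in full below. What we add is to apply the degree reduction to the similarity labels themselves, where it never produces a monomial using both entries of a pair.

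\section{Bounding the VC-dimension of similarity hypothesis spaces}
Throughout, a \emph{hypothesis space} is a non-empty set $\cH\subseteq\setb^X$. For $T\subseteq X$ we write $\pr{\cH}{T}$ for the set of restrictions to $T$ of the members of $\cH$, and we say that $\cH$ \emph{shatters} $T$ if $\pr{\cH}{T}=\setb^T$. The \emph{VC-dimension} $\vc{\cH}$ is the supremum of the sizes of the finite shattered sets. For $h\in\setb^X$, let $h^{(s)}(w,x)$ be $1$ if $h(w)=h(x)$ and $0$ otherwise. Identifying $\setb$ with the field $\F_2$, we have
\begin{equation}\label{eq:affine}
h^{(s)}(w,x)=h(w)+h(x)+1\,.
\end{equation}
The \emph{similarity hypothesis space} is $\cH^{(s)}:=\{h^{(s)}:h\in\cH\}\subseteq\setb^{X\times X}$.

\begin{theorem}\label{thm:vcdim}
Every hypothesis space $\cH\subseteq\setb^X$ satisfies
\[
\vc{\cH}-1\le\vc{\cH^{(s)}}\le 4.5\,\vc{\cH}\,.
\]
\end{theorem}

\begin{proof}
If $\cH$ shatters $n$ points $x_1,\dots,x_n$, then $\cH^{(s)}$ shatters the $n-1$ pairs $(x_1,x_i)$ with $i\ge2$, because $h^{(s)}(x_1,x_i)=h(x_i)$ whenever $h(x_1)=1$. This proves the lower bound.

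For the upper bound, suppose that $d:=\vc{\cH}$ is finite and that $\cH^{(s)}$ shatters $M$ pairs $(w_1,x_1),\dots,(w_M,x_M)$. We work in the vector space of functions $\cH\to\F_2$, and write $\hat x$ for the function $h\mapsto h(x)$. By~\eqref{eq:affine}, for each $y\in\setb^M$ the product
\[
f_y:=\prod_{i=1}^M(\hat w_i+\hat x_i+y_i)
\]
is the indicator of the set of hypotheses that give the pairs the similarity labels $y$. These $2^M$ sets are disjoint and non-empty, so the $f_y$ are linearly independent.

By a \emph{monomial of degree $k$} we mean a product $\hat z_1\cdots\hat z_k$ formed by choosing $k\ge 0$ of the pairs and one entry $z_j$ from each. There are at most $\binom Mk2^k$ of these, and each $f_y$ expands into a sum of monomials. If $k>d$, then some $c\in\setb^k$ differs from $(h(z_1),\dots,h(z_k))$ for every $h\in\cH$, since otherwise the $z_j$ would be distinct and shattered. Hence
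\[
\prod_{j=1}^k(\hat z_j+c_j+1)=0\,,
\]
and expanding this identity writes $\hat z_1\cdots\hat z_k$ as a sum of monomials of lower degree. By induction on the degree, every $f_y$ lies in the span of the monomials of degree at most~$d$. Comparing dimensions,
\begin{equation}\label{eq:count}
2^M\le\sum_{k=0}^{d}\binom Mk2^k\le\sum_{k=0}^{M}\binom Mk2^k\,6^{d-k}=6^d\,(4/3)^M\,.
\end{equation}
Thus $(3/2)^M\le6^d$, and since $6^2<(3/2)^9$ we conclude that $M\le4.5\,d$.
\end{proof}

\section{Discussion}
Without the final rounding, \eqref{eq:count} gives the constant $\log_{3/2}6<4.42$. The gain over~\cite{HRT15} comes from keeping track of the pairs. Sauer's lemma on the $2M$ endpoints yields only $2^M\le\sum_{k\le d}\binom{2M}{k}$. By Stirling's formula this holds with $M=\lfloor4.54\,d\rfloor$ for all large $d$, so no estimate of that sum could give Theorem~\ref{thm:vcdim}.

The authors of~\cite{HRT15} found that the dimension exactly doubles for sparse vectors, and conjectured that $\vc{\cH^{(s)}}\le2\,\vc{\cH}$ in general. The following example, which plays no part in the proof above, shows that this is false. It combines two familiar devices: a product of small blocks, as used for unions in~\cite{SS23}, and covering by random translates, as in~\cite{Rog57}.

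\begin{example}\label{ex:counter}
For every sufficiently large $N$ there is a hypothesis space $\cH$ on $6N$ points with
\[
\vc{\cH}\le1.47N\quad\text{and}\quad\vc{\cH^{(s)}}\ge3N\,.
\]
\end{example}

\begin{proof}
A \emph{block} consists of six points, arranged in three pairs $(w_i,x_i)$ with indices taken modulo~$3$. Let $\cG$ consist of the indicator functions of the seven sets
\[
\emptyset\,,\qquad\{w_i\}\,,\qquad\{w_i,x_{i+1}\}\qquad(i=1,2,3)\,.
\]
These separate, respectively, no pair, pair $i$ alone, and pairs $i$ and $i+1$. Hence $\cG^{(s)}$ realises seven of the eight labellings of the three pairs. The sets $\{w_i,x_{i+1}\}$ partition the block. If a subset $T$ of the block meets $\{w_i,x_{i+1}\}$ in $j$ points, then $\{w_i\}$ and $\{w_i,x_{i+1}\}$ have at most $j$ distinct non-empty intersections with $T$. It follows that
\[
\bigl|\pr{\cG}{T}\bigr|\le|T|+1\le(4/3)(3/2)^{|T|}\,.
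\]

Let $X$ be a disjoint union of $N$ blocks, and let $\cP$ consist of the functions on $X$ whose restriction to every block belongs to $\cG$. For $g\in\setb^X$ consider the translate $\cP+g:=\{h+g:h\in\cP\}$. Translation does not change the number of restrictions, so multiplying over the blocks gives
\begin{equation}\label{eq:traces}
\bigl|\pr{(\cP+g)}{T}\bigr|\le(4/3)^N(3/2)^{|T|}\qquad\text{for all }T\subseteq X\,.
\end{equation}

By~\eqref{eq:affine}, translation adds $g(w)+g(x)$ to the similarity label of $(w,x)$. If $g$ is uniformly random, then these bits are independent and uniform over the $3N$ disjoint pairs. Any fixed labelling of the pairs is therefore realised by $(\cP+g)^{(s)}$ with probability $p:=(7/8)^N$. Take $K:=\lceil3N/p\rceil$ independent random translates. The probability that some labelling is missed by all of them is at most
\[
2^{3N}(1-p)^K\le(2/e)^{3N}<1\,.
\]
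So there are $K$ translates whose union $\cH$ has $\vc{\cH^{(s)}}\ge3N$.

Finally, if $\cH$ shatters $T$, then~\eqref{eq:traces} gives $2^{|T|}\le K(4/3)^N(3/2)^{|T|}$, that is,
\[
|T|\le N+\log_{4/3}K=\bigl(1+\log_{4/3}(8/7)\bigr)N+O(\log N)\,.
\]
Since $\log_{4/3}(8/7)<0.465$, this is at most $1.47N$ for large $N$.
\end{proof}

As noted in~\cite{HRT15}, the space of all functions on a finite set attains the lower bound in Theorem~\ref{thm:vcdim}. For the upper bound, Example~\ref{ex:counter} and~\eqref{eq:count} place the best constant between $2.04$ and $4.42$. We do not know its value.

\end{document}
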